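# Nested Sampling in Reverse: Exact Model Checks with Arbitrary Invariant Kernels

Claude

*Autonomous unpublished manuscript*

**Summary**

We show that a one-point version of nested sampling, started at the observed data and run with a falling threshold, produces a count whose null distribution is exactly geometric. This holds for any Markov kernels that leave the constrained null distributions invariant, however badly they mix. Under spectral gap conditions and regularity of the test statistic, we prove that the resulting P-value can be exponentially small in the number of steps. We also bound the performance of every valid test that uses constrained draws. When the draws are exact and the hazard rate of the statistic has a positive limit, the new test attains this bound asymptotically.

*Keywords and Phrases:* Bayesian model checking; nested sampling; Monte Carlo test; Markov chain; spectral gap.

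## 1. INTRODUCTION

Evans (2006) makes two points about the nested sampling of Skilling (2006). The first is that a Bayesian model must be checked, and that this requires tail probabilities rather than the value of the evidence alone. The second is that the algorithm may not be reliable. It is biased for a fixed number $N$ of live points, and its convergence requires both $N\to\infty$ and $m/N\to\infty$, where $m$ is the number of steps. He suggests that the curse of dimensionality is concealed in these quantities, as it is concealed for other methods in the need for a good sampler.

We show here that, for the purpose of checking, validity can be freed from all these requirements by running nested sampling in reverse. Theorem 1 gives the exact null distribution of the output for every $N$ and every family of invariant kernels. A poor sampler can then cost power, but it cannot inflate the level. Theorems 2 and 3 give conditions under which the check is powerful. Theorems 4 and 5 determine the best possible trade-off between computation and significance for exact constrained draws. One consequence is that, for a normal statistic, a test at $z$ standard deviations using $m$ such draws, with $m$ of order $z^3$, loses asymptotically $z^3/(8m)$ standard deviations. No valid test loses less.

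## 2. WHAT DOES A MODEL CHECK NEED FROM A SIMULATION?

A check consists of a reference distribution $\mu$ for the data $x$ and a real statistic $S$, large values of which are surprising. In Box (1980), $\mu$ is the prior predictive $M$ and $S$ is minus the logarithm of the evidence. In Evans and Moshonov (2006), $M$ is factored as
$$M=P(\cdot\mid T)\times P_{U(T)}\times M_T(\cdot\mid U(T)), \tag{1}$$
where $T$ is minimal sufficient and $U(T)$ is ancillary. The first two factors serve as $\mu$ when checking the sampling model, and the third when checking the prior.

We put $\Psi(s)=\mu(S>s)$ and, when $\Psi(s)>0$, $\mu_s=\mu(\cdot\mid S>s)$. Typically $\Psi$ is unknown. We suppose only that we can simulate Markov kernels $K_s(y,\cdot)$ on $\{S>s\}$, jointly measurable in $(y,s)$, such that
$$\mu_sK_s=\mu_s. \tag{2}$$
Any chain that is reversible for $\mu$ provides these, if we reject moves that leave $\{S>s\}$. Invariance is usually guaranteed by construction, while the rate of mixing is seldom known. So we want a P-value that is valid under (2) alone.

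The Monte Carlo test of Barnard (1963) was extended in Besag and Clifford (1989) to Markov chains, with no assumption about mixing. Further guarantees of this kind are given in Chikina, Frieze and Pegden (2017) and Barber and Ramdas (2026). These tests rank $S(x)$ among $m$ simulated values, so the P-value is at least $1/(m+1)$. A one-sided test at five standard deviations then needs more than three million draws, and the same difficulty arises when many checks are made at once. Harrison (2012) showed how to correct importance sampling so that much smaller P-values remain valid. That approach needs an importance sampler, with computable weights, that is adapted to the tail in question.

Nested sampling finds its own way into the tail. With exact draws from the $\mu_s$ and continuous $\Psi$, the number of steps needed to pass the level $s$ is Poisson with mean $-N\log\Psi(s)$; see Guyader, Hengartner and Matzner-Løber (2011). This is applied to P-values in Fowlie, Hoof and Handley (2022). The central limit theorem of Chopin and Robert (2010) also assumes exact draws. With Markov chain moves, unbiased versions are given in Bréhier et al. (2016) and Salomone et al. (2018). Unbiasedness does not protect a test, however, since an unbiased estimate of $\Psi(S(x))$ can be much too small with probability near one.

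## 3. NESTED SAMPLING IN REVERSE

Suppose for a moment that $S$ is standard exponential. A step of nested sampling raises the threshold by the smallest of $N$ exponential excesses. This increment is distributed as $d/N$, where $d$ is the excess of a single constrained draw. So one point can set the pace in place of $N$, and it can do this equally well when the threshold is being lowered.

Returning to a general $S$, we fix real numbers $N>0$ and $a>0$, and put $c=1+1/N$. We start from $y_0=x$ and $s_0=S(x)-aV$, where $V\sim U(0,1)$ is independent of $x$. For $j=0,1,\ldots$ we set
$$d_j=S(y_j)-s_j,\qquad s_{j+1}=s_j-\frac{\min(d_j,a)}{N},\qquad y_{j+1}\sim K_{s_{j+1}}(y_j,\cdot). \tag{3}$$
We count the occasions on which the point is found within $a$ of the threshold, and define
$$n_m=\#\{1\le j\le m: d_j<a\},\qquad \hat p_m=c^{-n_m},\qquad \hat p=c^{-n_\infty}.$$
If $S\ge0$, the count is complete as soon as $s_j\le-a$. No draw from $\mu$, schedule of thresholds, or time reversal of the kernels is needed.

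The excess $d$ is the "demon" of Creutz (1983), which is combined with nested sampling in Habeck (2015). Measuring probability through a known rate of change of volume is the idea behind the integration method of Rotskoff and Vanden-Eijnden (2019). Annealing is run backwards, to bound the evidence, in Grosse, Ghahramani and Adams (2015). The following identity appears to be new. Its proof is a first-return argument in the manner of Kac (1947).

**Theorem 1** *Suppose that $x\sim\mu$ and that (2) holds. Then, for every $N>0$ and $a>0$,*
$$\Pr(n_\infty\ge k)=\left(\frac{N}{N+1}\right)^k,\qquad k=0,1,2,\ldots.$$
*In particular, $\Pr(\hat p_m\le\alpha\text{ for some }m)\le\alpha$ for every $\alpha\in(0,1)$.*

*Proof.* The pair $(y_j,s_j)$ is a Markov chain on $\{(y,s):s<S(y)\}$. On this space we write $d=S(y)-s$, $\bar d=\min(d,a)$ and $\chi=1\{d<a\}$, and consider the $\sigma$-finite measure
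$$\nu(dy,ds)=\mu(dy)\,ds=\Psi(s)\,\mu_s(dy)\,ds.$$
Let $F(y,s)=(y,s-\bar d/N)$, and let $K$ be the kernel that applies $K_s$ to $y$ and leaves $s$ fixed. The transition operator of the chain is $\mathcal Pg=(Kg)\circ F$.

For fixed $y$, the map $F$ acts on $d$ as an increasing bijection of $(0,\infty)$ with derivative $c^\chi$. Therefore, for $g\ge0$,
$$\int (g\circ F)\,c^\chi\,d\nu=\int g\,d\nu. \tag{4}$$
Also $K$ preserves $\nu$, by (2). Let $L=\{d<a\}$ and $O=\{d\ge a\}$. We denote the restrictions of $\nu$ to these sets by $\nu_L,\nu_O$, and the operations of restriction by $I_L,I_O$. We have shown that
$$\nu=c\,\nu_L\mathcal P+\nu_O\mathcal P.$$
Restrict this identity to $L$, and substitute repeatedly for $\nu_O$ using its restriction to $O$. For every $n\ge1$ this gives
$$\nu_L=c\sum_{i=0}^{n-1}\nu_L(\mathcal PI_O)^i\mathcal PI_L+\nu_O(\mathcal PI_O)^{n-1}\mathcal PI_L. \tag{5}$$

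We claim that the mass of the last term tends to 0. This term describes paths that are started from $\nu_O$ and first enter $L$ at time $n$. Along such a path the threshold falls by exactly $a/N$ at each step. Let $\epsilon>0$. Since $\nu(L)=a$ is finite, we can choose $t>0$ with $\nu_L(|s|>t)<\epsilon$ and $\Psi(t)<\epsilon$. By (5), the paths with $|s_n|>t$ have mass less than $\epsilon$.

If $na/N>2t$, each remaining path lies in the strip $G=\{t<s\le t+a/N\}$ at some time $i<n$. Since $\nu_O(\mathcal PI_O)^i\le\nu$, the Markov property bounds the mass of these paths by
$$\sum_{i<n}\int_G\Pr{}_{(y,s)}(L\text{ is first entered at time }n-i)\,d\nu\le\nu(G)\le\epsilon a/N.$$
This proves the claim.

Letting $n\to\infty$ in (5) gives $\nu_L\mathcal R=c^{-1}\nu_L$, where $\mathcal R=\sum_{i\ge0}(\mathcal PI_O)^i\mathcal PI_L$ is the kernel of first return to $L$. The distribution of $(y_0,s_0)$ is $\nu_L/a$. Hence $\Pr(n_\infty\ge k)=a^{-1}\nu_L\mathcal R^k(L)=c^{-k}$. The last assertion follows because $\hat p_m\ge\hat p$. □

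So the run can be stopped whenever we like, and continuing it can only decrease the P-value. If exact uniformity is wanted, we can draw a point uniformly from $(\hat p/c,\hat p)$.

The theorem applies to each factor in (1). Suppose we make three runs with independent random numbers, started at $x$, $U(T(x))$ and $T(x)$ respectively. Under the Bayesian model the first count is geometric given $T$, and the third is geometric given $U(T)$. It follows that the three counts are independent geometric variables. The first two have this distribution under every member of the sampling model, whatever the prior.

For Box's check the statistic may itself be intractable. We can then take the state to be $(\theta,x,\omega)$, where $\omega$ denotes the random numbers used by a positive estimator $\hat Z(x,\omega)$ of the evidence. We put $S=-\log\hat Z$, and let $\mu$ be the joint model times the distribution of $\omega$. Theorem 1 holds whatever the bias of $\hat Z$. In this case the initial state requires one exact posterior draw of $\theta$, and it is the estimated evidence that is being calibrated.

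## 4. HOW GOOD MUST THE SAMPLER BE?

If every $K_s$ is the identity, then $\hat p$ is a function of $V$ and has no power. To see what happens with better kernels, put
$$\bar\Psi(s)=\frac1a\int_s^{s+a}\Psi(t)\,dt,\qquad \ell=\log\bar\Psi,\qquad p=\bar\Psi(s_0).$$
Then $p$ is the exact P-value of the statistic $S(x)-aV$. It is an average of $\Psi$ over an interval of length $a$ containing $S(x)$. We define the error made in one step by
$$\xi(y,s)=\ell(s-\bar d/N)-\ell(s)-\chi\log c,$$
and write $\xi_j=\xi(y_j,s_j)$. Since $d_0<a$, summing gives
$$\log(\hat p_{m-1}/p)=\sum_{j<m}\xi_j-\ell(s_m)+\log c. \tag{6}$$
Where $\Psi$ is locally Lipschitz we have that $\mu_s(\bar d)=a\bar\Psi(s)/\Psi(s)$ and $\mu_s(\chi)=-\ell'(s)\mu_s(\bar d)$. Taylor's theorem then shows that
$$\left|\mu_s(\xi)-\mu_s(\chi)\left(\frac1N-\log c\right)\right|\le\frac{\mu_s(\bar d^{\,2})}{2N^2}\operatorname*{ess\,sup}_{[s-a/N,\,s]}|\ell''|. \tag{7}$$
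So the terms of order $1/N$ cancel, although the algorithm makes no use of $\Psi$.

We say that $K_s$ *has gap* $\gamma\in(0,1]$ if $\|K_sg-\mu_s(g)\|\le(1-\gamma)\|g\|$ for all $g\in L^2(\mu_s)$. The thresholds in (3) depend on the path, so standard inequalities for Markov chains, such as those in Lezaud (1998), do not apply directly. We use their operator method on the joint space, together with the following bound.

**Lemma 1** *If $K_s$ has gap $\gamma$ and $|\phi|\le b$, then for all $f\in L^2(\mu_s)$,*
$$\|K_s(e^\phi f)\|\le\exp\{|\mu_s(\phi)|+2b^2/\gamma\}\,\|f\|.$$

*Proof.* Let $g=e^\phi f$, scaled so that $\|g\|=1$, and let $\sigma^2$ be its variance. Then $\|K_sg\|^2\le1-\gamma\sigma^2$, and $\mu_s(|g^2-1|)\le\|g-1\|\,\|g+1\|=2\sigma$. By Jensen's inequality,
$$\|f\|^2=\mu_s(e^{-2\phi}g^2)\ge\exp\{-2\mu_s(\phi g^2)\}\ge\exp\{-2|\mu_s(\phi)|-4b\sigma\}.$$
The result follows from $4b\sigma-\gamma\sigma^2\le4b^2/\gamma$. □

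From now on $x$ has a density $q$ with respect to $\mu$.

**Theorem 2** *Let $a=1$ and $A,R\ge1$. Suppose that $S\ge0$, that $\log\Psi$ is finite and $A$-Lipschitz on $(-\infty,R+1]$, and that $K_s$ has gap $\gamma$ for every $s\le R$. Put*
$$m=\lceil3(1+A)NR\rceil,\qquad v=\frac{R}{\gamma N},\qquad\kappa=\mu\{q^2\Psi(S)\}.$$
*There is a constant $C$, depending only on $A$, such that the following holds whenever $t>0$ and $\gamma N\ge C(1+t/R)$. Outside an event of probability at most $C\sqrt{\kappa R}\,e^{-t}$, if $S(x)\le R$ then $\hat p_m=\hat p$ and*
$$|\log(\hat p/p)|\le C\left(v+\sqrt{vt}\right).$$

*Proof.* Here $C_1,C_2,\ldots$ depend only on $A$, and we may assume $N\ge1$. We work on $\{s\le R\}$, which the chain does not leave. On this set the Lipschitz condition gives
$$\mu_s(\bar d)=\bar\Psi(s)/\Psi(s)\ge\frac{1}{1+A},\qquad|\ell'|\le A,\qquad|\ell''|\le A(1+A)+A^2.$$
So $|\xi|\le(1+A)/N$ and, by (7), $|\mu_s(\xi)|\le C_1/N^2$. The function $\zeta=\{\bar d-\mu_s(\bar d)\}/N$ satisfies the same two bounds.

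Let $\rho=\nu/\bar\Psi(s)$. By (4), the operator $\mathcal Ug=e^{-\xi/2}\,g\circ F$ is a contraction of $L^2(\rho)$, because
$$\int(\mathcal Ug)^2\,d\rho=\int\{(g^2/\bar\Psi)\circ F\}\,c^\chi\,d\nu\le\int g^2\,d\rho.$$
Take $\phi=\lambda\xi$ or $\phi=\lambda\zeta$, with $|\lambda|\ge1$, and let $\mathcal G$ be multiplication by $e^{\phi+\xi/2}$. Then $e^\phi\mathcal P=\mathcal G\mathcal UK$, and so
$$(e^\phi\mathcal P)^m=\mathcal G\mathcal U(K\mathcal G\mathcal U)^{m-1}K.$$
The operator $K\mathcal G$ acts separately for each $s$. Lemma 1 therefore gives $\|K\mathcal G\|\le\exp\{C_2\lambda^2/(\gamma N^2)\}$. Also $\|K\|\le1$ and $\|\mathcal G\|\le\exp\{1+C_2\lambda^2/N^2\}$. Hence
$$\|(e^\phi\mathcal P)^m\|\le\exp\{1+C_3\lambda^2v\}.$$

The distribution of $(y_0,s_0)$, restricted to $S(x)\le R$, has density $q\chi\bar\Psi\,1\{S\le R\}$ with respect to $\rho$. The squared norm of this density is at most $e^A\kappa$. On the same event $s_m\in[-1-m/N,R]$, and the indicator of this range has squared norm at most $(1+A)(R+1+m/N)$. By the Cauchy–Schwarz inequality,
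$$E\left[1\{S(x)\le R\}\exp\sum_{j<m}\phi(y_j,s_j)\right]\le C_4\sqrt{\kappa R}\,\exp\{C_3\lambda^2v\}.$$
We apply Markov's inequality with $\lambda=\pm(1+\sqrt{t/v})$. Outside an event of probability $4C_4\sqrt{\kappa R}\,e^{-t}$, if $S(x)\le R$ then both $|\sum_{j<m}\xi_j|$ and $|\sum_{j<m}\zeta_j|$ are at most $C_5(v+\sqrt{vt})$.

For $C$ large enough, the condition on $\gamma N$ makes this bound at most $R$. Then
$$s_m\le R-\frac{m}{(1+A)N}+R\le-1.$$
So the count is complete and $\ell(s_m)=0$. The result follows from (6), since $\log c\le v$. □

Note that $\kappa\le1$ whenever $q$ is a nondecreasing function of $S$, since then $q\Psi(S)\le1$. Other alternatives enter the error bound only through $t$, which must exceed $\frac12\log\kappa$. Also $p$ is within a factor $e^A$ of $\Psi(S(x))$.

Write $H(x)=-\log\Psi(S(x))$. If the hazard rate of $S$ is bounded below as well as above, we can take $R$ of order $H$, and $v$ is of order $H^2/(\gamma m)$. Any fixed fraction less than one of the exponent $H$ is then obtained in $O(H/\gamma)$ steps, while a rank test needs a number of steps exponential in $H$.

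A gap for every $K_s$ is the kind of assumption that can fail in high dimensions, where the set $\{S>s\}$ may fall into many pieces. But a run in reverse does not have to find this set or explore it. It only has to follow the threshold down. The next result makes no assumption about the mixing of the constrained chains, which may be reducible.

**Theorem 3** *Let $J$ be a kernel that is reversible for $\mu$, has gap $\gamma$ in $L^2(\mu)$, and changes $S$ by at most 1 in a step. Let $K_s$ consist of $r\ge3/\gamma$ steps of $J$, with moves out of $\{S>s\}$ rejected, and take $a=3\sqrt r$. If $\Psi(s_*)\le1/2$, then for all positive integers $N$ and $k$,*
$$\Pr\left(S(x)\ge s_*+(k+1)a\ \text{ and }\ \hat p_{Nk}>e^{-k/24}\right)\le\mu(q^2)^{1/2}e^{-Nk/12}.$$

*Proof.* Fix $s>s_*$ with $\Psi(s)>0$. Let $J_s$ be one step with rejection, and put $D=\{S\ge s+a\}$. We extend functions on $\{S>s\}$ by zero. If $f$ vanishes off $D$, then $J_s^if=J^if$ for all $i<a$, because the constraint cannot be reached in so few steps.

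As in Carne (1985), we use the identity $u^r=E\,\mathrm T_{|\Sigma|}(u)$, where the $\mathrm T_i$ are the Chebyshev polynomials and $\Sigma$ is a sum of $r$ independent random signs. Since $J$ and $J_s$ are self-adjoint contractions,
$$\|J_s^rf-J^rf\|\le2\Pr(|\Sigma|\ge a)\|f\|\le4e^{-9/2}\|f\|.$$
Also $\|J^rf\|\le(2^{-1/2}+e^{-3})\|f\|$, because $\mu(D)\le1/2$. Adding these bounds gives $\|K_sI_D\|^2\le2/3$. Now $e^{-2\chi}=e^{-2}+(1-e^{-2})1_D$, and so
$$\|K_se^{-\chi}\|^2=\|K_se^{-2\chi}K_s\|\le e^{-2}+\tfrac23(1-e^{-2})\le e^{-1/3}.$$
By (4), composition with $F$ is a contraction of $L^2(\nu)$. So the operator $f\mapsto[1\{s>s_*\}K(e^{-\chi}f)]\circ F$ has norm at most $e^{-1/6}$. The initial density $q\chi/a$ has squared norm $\mu(q^2)/a$. Therefore
$$E\left[e^{-n_m}1\{s_m>s_*\}\right]\le\left\{\mu(q^2)\,\nu(s>s_*)/a\right\}^{1/2}e^{-m/6}.$$

We have $\nu(s>s_*)=\mu(g)$, where $g=(S-s_*)_+$. The gap inequality, applied to truncations of $g$, gives $\mathrm{Var}(g)\le1/(2\gamma)$. Since $g$ vanishes with probability at least $1/2$, we obtain $\mu(g^2)\le2\mathrm{Var}(g)\le1/\gamma$. Hence $\nu(s>s_*)\le a$.

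Now take $m=Nk$. If $S(x)\ge s_*+(k+1)a$, then $s_m>s_*$. By Markov's inequality, the probability that this occurs with $n_m\le m/12$ is at most $\mu(q^2)^{1/2}e^{-m/12}$. Finally, $n_m>m/12$ implies $\hat p_m\le e^{-k/24}$, because $\log c\ge1/(2N)$. □

With $r$ of order $1/\gamma$, the exponent obtained is of order $\sqrt\gamma\,(S(x)-s_*)$. This is the order in the concentration inequality implied by a spectral gap; see Gromov and Milman (1983). Using that inequality as a test would require a proven bound on $\gamma$, whereas here a wrong guess at $\gamma$ leaves the level intact. On a finite space the theorem applies to each individual data set $x$ of positive probability, with $\mu(q^2)=1/\mu(\{x\})$.

## 5. HOW MANY STEPS ARE NECESSARY?

We now ask whether some other method could avoid the loss of order $H^2/(\gamma m)$. A *test with budget $m$* is any randomized rule that observes $x$ and makes at most $m$ calls to the kernels, at pairs $(y,s)$ of its choosing, before accepting or rejecting. The choices may depend on everything seen so far.

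We give the test the kernels
$$K_s(y,\cdot)=(1-\gamma)\delta_y+\gamma\mu_s, \tag{8}$$
which have gap $\gamma$ and give exact draws when $\gamma=1$. The test may be designed with $\mu$ in mind. We call it *valid at level $\alpha$* if it has this level whenever $\mu$ is replaced, both as the distribution of $x$ and in (8), by any equivalent distribution. This is much less than Theorem 1 guarantees for our test.

**Theorem 4** *Suppose that $\Psi$ is continuous, that $q$ is a nondecreasing function of $S$, and that the kernels are given by (8). Put $b=\gamma m$. For every test with budget $m$ that is valid at level $\alpha$, and all $h,w>0$,*
$$\Pr(\text{the test rejects and }H(x)\le h)\le\alpha\,e^w\left(1+\frac hb\right)^{b+1}+\frac{h^2}{bw^2}.$$

*Proof.* We may assume that exactly $m$ calls are made. Under $\mu$ the variable $H$ is standard exponential, and so is $H+\log\Psi(s)$ under $\mu_s$. Put $u=b/(b+h)$, and let $\mu'$ have density $ue^{(1-u)H}$ with respect to $\mu$. Then $\mu_s'$ has density $u\exp\{(1-u)(H+\log\Psi(s))\}$ with respect to $\mu_s$.

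We include in the record of the run the indicators $\epsilon_i$ that call $i$ used the second term of (8). Given $x$, the likelihood ratio of the record, for the kernels of $\mu'$ against those of $\mu$, is
$$\Lambda=\prod_{i=1}^m\left(ue^{(1-u)E_i}\right)^{\epsilon_i}.$$
Under the kernels of $\mu$ the $\epsilon_i$ are Bernoulli$(\gamma)$ and the $E_i$ are standard exponential. They are all independent, however the calls are chosen. So $-\log\Lambda$ has mean $b(u-1-\log u)$, and its variance is at most
$$b\{(1-u)^2+(u-1-\log u)^2\}\le b(\log u)^2\le h^2/b.$$
By Chebyshev's inequality, $-\log\Lambda$ exceeds its mean by more than $w$ with probability at most $h^2/(bw^2)$.

Suppose this does not occur and that $H(x)\le h$. Since $q\le e^H$ and $uh+b(u-1)=0$, we have
$$q(x)\le e^w(1+h/b)^{b+1}\cdot ue^{(1-u)H(x)}\Lambda.$$
The factor $ue^{(1-u)H(x)}\Lambda$ is the density of the whole experiment under $\mu'$ with respect to that under $\mu$. Its integral over the rejection region is at most $\alpha$, and the result follows. □

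So, apart from fluctuations, $m$ exact draws can establish a P-value no smaller than $(1+H/m)^{-m}$ when the true value is $e^{-H}$. For $\gamma m$ large compared with $H$, the loss in the exponent is about $H^2/(2\gamma m)$, which is the order given by Theorem 2. With exact draws our test also attains the constant.

**Theorem 5** *Suppose that $K_s(y,\cdot)=\mu_s$, and that $S$ has a hazard rate tending to $\eta\in(0,\infty)$. Consider a sequence of data sets, with $H=H(x)$, and of constants $N\ge1$ and $a$, such that $a\to\infty$ and $aN/H\to0$. Let $\tau$ be the first $j$ with $s_j\le2a$. Then, in probability,*
$$\frac{\tau}{NH}\to1\qquad\text{and}\qquad\frac{H+\log\hat p_\tau}{H-NH\log(1+1/N)}\to1.$$

*Proof.* Uniformly in $s\ge a$, the condition on the hazard rate gives
$$\frac{a\bar\Psi}{\Psi}\to\frac1\eta,\qquad\frac{a\bar\Psi'}{\Psi}\to-1,\qquad\frac{a\bar\Psi''}{\Psi}\to\eta.$$
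Hence $\ell'\to-\eta$, $\ell''\to0$, $\mu_s(\bar d)\to1/\eta$ and $\mu_s(\chi)\to1$. Also $\mu_s(\bar d^{\,2})=O(1)$. Note that $s_j>a$ for all $j\le\tau$.

For $1\le j<\tau$, the fall in the threshold has conditional mean $(1+o(1))/(\eta N)$ and conditional variance $O(N^{-2})$. By the maximal inequality for martingales, the centred sums over the first $2NH$ steps, stopped at $\tau$, are uniformly $O_P(\sqrt{H/N})$. The total fall required is $S(x)+O(a)\sim H/\eta$. This proves the first assertion.

Since $1/N-\log c\ge1/(6N^2)$, (7) shows that, for $1\le j<\tau$, the conditional mean of $\xi_j$ is $(1+o(1))(1/N-\log c)$. Its conditional variance is $O(N^{-2})$, and $\xi_0=O(a)$. The same argument gives
$$\sum_{j<\tau}\xi_j=(1+o_P(1))(H-NH\log c)+O_P\left(a+\sqrt{H/N}\right).$$
Further, $\log p=-H+O(a)$ and $\ell(s_\tau)=O(a)$. The second assertion now follows from (6), because $H-NH\log c\ge H/(6N)$ and all the remainders are of smaller order. □

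We can express these results in terms of power. Suppose that a statistic $W$ is standard normal under $\mu$, and that $S\ge0$ is a strictly increasing function of $W$ whose hazard rate is bounded and has a positive limit. Let $\alpha=1-\Phi(z)$, and take $q$ proportional to $e^{(z+\delta)W}$ with $\delta$ fixed. If $\mu$ were known, the best test would have power $\Phi(\delta)$.

**Corollary 1** *In this setting let $z\to\infty$.*

*(a) If the kernels are given by (8) and $z^3/(8\gamma m)\to\beta\in(0,\infty)$, then every sequence of valid tests with budget $m$ has limiting power at most $\Phi(\delta-\beta)$.*

*(b) When $\gamma=1$, the test that rejects if $\hat p_m\le\alpha$ attains this limit for suitable $N$ and $a$.*

*(c) For any kernels with gap $\gamma$, if $\gamma m/z^3\to\infty$, then this test has limiting power $\Phi(\delta)$ for suitable $N$ and $a$.*

*Proof.* Put $h_0=\log(1/\alpha)\sim z^2/2$. Under the alternative, $H(x)=h_0+z(\delta+Y)+O_P(1)$ with $Y$ standard normal. In (a) and (b), if $h\sim h_0$, then $h-b\log(1+h/b)\sim\beta z$.

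For (a), apply Theorem 4 with $h=h_0+(\beta-\epsilon)z$ and $w=\epsilon z/2$. Both terms in the bound tend to 0. So the limiting power is at most $\lim\Pr(H(x)>h)=\Phi(\delta-\beta+\epsilon)$, for every $\epsilon>0$.

For (b), take $N=(1-\epsilon)m/h_0$ and $a=\sqrt z$. By Theorem 5, applied given $x$, we have $\tau\le m$ with probability tending to one, and $H+\log\hat p_\tau=(1+o_P(1))\beta z/(1-\epsilon)$. Since $\hat p_m\le\hat p_\tau$ on this event, the limiting power is at least $\Phi(\delta-\beta/(1-\epsilon))$. We then let $\epsilon\to0$ slowly.

For (c), apply Theorem 2 with $R=z^2/\eta$, $N=m/\{4(1+A)R\}$ and $t=\sqrt z$. Here $\kappa\le1$ and $v=o(z)$, so $\log\hat p_m=-H(x)+o_P(z)$. □

So full power at $z$ standard deviations requires a number of exact draws that is large compared with $z^3$. This is fewer than the order $z^4$ that nested sampling needs to estimate the same P-value within a constant factor. By (a) and (b), a test that is allowed to assume exact sampling does no better, in this limit, than one that remains valid for every invariant sampler.

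We have not determined the best constant for general kernels with gap $\gamma<1$, and the constants in Theorems 2 and 3 are too crude to guide the choice of $N$ and $a$ in a particular problem. Also, none of these results makes the evidence itself easier to compute. They show that, in checking a model, the difficulty of finding a good sampler affects only the power of the check.
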